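\documentclass[letterpaper]{article}

\usepackage{times}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Pure Price of Anarchy of a Given Ranking in the Generalized Second Price Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When nobody bids above value, the pure Price of Anarchy (POA) of the Generalized Second Price auction (GSP) is known to lie between 1.259 and 1.282. These bounds concern the worst ranking of the advertisers. We ask how the pure POA depends on the ranking, and obtain three results in the same model. (1) Suppose that the top slot goes to the $p$-th best advertiser, $p\geq2$, that the best advertiser gets slot $q$, and that the worst advertiser above slot $q$ is the $m$-th best. Then the pure POA of the ranking is $1+\frac1q(\frac{q-1}{m})^{1-1/q}+O(\frac{\ln p}{p})$ for any number of slots, and the order of the error cannot be improved. The maximum for a given $p$ is $1+\frac{1+o(1)}{2\sqrt p}$, so an equilibrium with a badly ranked winner is nearly efficient. (2) For fixed $0<\epsilon\leq\frac13$, the number of rankings of $n$ advertisers with pure POA at least $1+\epsilon$ is $(\lfloor1/\epsilon\rfloor-3+o(1))(n-1)!$. (3) As $n\to\infty$, almost all rankings have pure POA $1+(1+o(1))\frac{\ln n}{n}$.
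\end{abstract}

\section{Introduction}
In the Generalized Second Price auction (GSP), a search engine ranks advertisers by their bids and charges each of them the next bid per click \cite{eos,varian}. The efficient outcome ranks the advertisers by value, but any other ranking can also occur in a pure Nash equilibrium. The pure Price of Anarchy (POA) measures the welfare that can be lost in this way.

For advertisers who do not overbid, Paes Leme and Tardos \cite{pt} introduced the weakly feasible condition and bounded the pure POA by 1.618. They also found the value 1.25 for two slots. Caragiannis et al.\ \cite{ckk} lowered the general bound to 1.282. Lucier and Paes Leme \cite{lp} found the value 1.259 for three slots and conjectured that $(2,3,\ldots,n,1)$ is always the worst permutation. The work closest to ours is that of Ding, Wu, Qin and Liu \cite{dwql}. They defined the pure POA of a single permutation, $POA_n(\pi)$, and obtained the value 1.259 for this cyclic permutation and for the worst permutation of four slots. In these works a permutation is one case in a worst-case analysis. To our knowledge, the dependence of $POA_n(\pi)$ on $\pi$ has not been studied for general $n$.

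This dependence answers a natural question: what does the ranking alone say about the efficiency of an equilibrium? One might expect more disorder to permit a larger loss. We show that disorder at the top forces efficiency. The pure POA of a permutation tends to 1 if and only if the rank $p$ of the advertiser in its first wrongly assigned slot tends to infinity. Theorem~\ref{thm:main} determines $POA_n(\pi)-1$ within a factor $O(\ln p)$ for every non-identity permutation, and determines it asymptotically whenever it is much larger than $(\ln p)/p$. Theorem~\ref{thm:second} finds the exact limit when $\pi(1)\geq2$ is fixed and $\pi(2)$ grows, which lets us count the inefficient permutations. Theorem~\ref{thm:typical} gives the asymptotic value for almost all permutations.

\section{Preliminaries}
There are $n$ advertisers with values $v_1\geq\cdots\geq v_n\geq0$ and $n$ slots with click-through rates $\alpha_1\geq\cdots\geq\alpha_n\geq0$. Under the permutation $\pi$, slot $i$ goes to advertiser $\pi(i)$. We write $w_i=v_{\pi(i)}$ for its value and $\beta_i$ for its bid, so that $\beta_1\geq\cdots\geq\beta_n\geq0$, and we put $\alpha_{n+1}=\beta_{n+1}=0$. As in \cite{ckk,dwql,lp,pt}, ties are allowed and advertisers are conservative: $\beta_i\leq w_i$. Define
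\[
L_j(x)=\alpha_j(x-\beta_{j+1}),\qquad H_j(x)=\alpha_j(x-\beta_j),\qquad U(x)=\max_{j\leq n}H_j(x),
\]
and $g_j=L_j(x)-H_j(x)=\alpha_j(\beta_j-\beta_{j+1})$. The bids form a pure Nash equilibrium if, for every $i$,
\begin{equation}\label{nash}
L_i(w_i)\geq H_j(w_i)\quad(j<i),\qquad L_i(w_i)\geq L_j(w_i)\quad(j>i).
\end{equation}
(If a tie makes a slot unreachable, a higher slot is available at the same price, so ties do not affect these conditions.) In particular, $L_i(w_i)\geq U(w_i)\geq H_i(w_i)\geq0$. The welfare is $W=\sum_i\alpha_iw_i$ and the loss is $\Delta=\sum_i\alpha_iv_i-W$. Following \cite{dwql}, let
\[
POA_n(\pi)=\sup\,(1+\Delta/W),
\]
where the supremum is over all values, click-through rates and conservative equilibria with permutation $\pi$ and $W>0$.

Using $\alpha_j\beta_j$ as the price of slot $j$ in the assignment game \cite{ss,varian}, we can write the loss as a sum of envies:
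\begin{equation}\label{envy}
\Delta=\sum_iE_i,\qquad E_i=H_{\pi(i)}(w_i)-H_i(w_i)\leq U(w_i)-H_i(w_i)\leq g_i.
\end{equation}
Each of the first $j$ slots contributes at least $\alpha_j\beta_j$ to the welfare, so
\begin{equation}\label{tail}
\sum_{i\geq j}g_i\leq\alpha_j\beta_j\leq W/j.
\end{equation}
Thus $W=0$ implies $\Delta=0$. In the rest of this section, and in all proofs of upper bounds, we fix an equilibrium and scale it so that $W=1$.

Let $\pi$ be different from the identity. Its parameters are
\[
k=\min\{i:\pi(i)\neq i\},\quad p=\pi(k),\quad q=\pi^{-1}(k),\quad m=\max_{i<q}\pi(i).
\]
So $k$ is the best misplaced advertiser. It has lost its slot to advertiser $p$ and has dropped by $r=q-k\geq1$ slots, and $m\geq p$ is the worst advertiser above it. We also write
\[
c=v_p,\qquad \delta=v_k-c,\qquad h=U(c),\qquad G=(\alpha_k-\alpha_{k+1})\delta.
\]
Note that $\beta_j\leq c$ for $j\geq k$. Since the welfare is the sum of the payments and the utilities, and $U$ is nondecreasing,
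\begin{equation}\label{welfare}
k\alpha_k\beta_{k+1}+t\,U(v_t)\leq1\qquad(1\leq t\leq n).
\end{equation}
In particular, $0\leq h\leq1/p$.

We need two lemmas. The first adapts an integration used for Bayes--Nash equilibria in \cite[Lemma 3]{lp}.

\begin{lemma}\label{lem:log}
For $x\geq c$, $0<u\leq1$ and $i\geq k$, let
\[
B_i(x,u)=\int_{H_i(x)}^{L_i(x)}\min\{1,u/z\}\,dz.
\]
Then $\sum_{i\geq k}B_i(x,u)\leq u(1+\ln\frac1u)$.
\end{lemma}
\begin{proof}
We have $B_i(x,u)=\int_{x-\beta_i}^{x-\beta_{i+1}}\min\{\alpha_i,u/y\}\,dy$. The intervals of integration tile a subinterval of $[0,\infty)$ of length $\beta_k$. Since $\alpha_k\beta_k\leq1$, the sum is at most
\[
\int_0^{\beta_k}\min\{\alpha_k,u/y\}\,dy\leq\int_0^1\min\{1,u/z\}\,dz=u\Big(1+\ln\frac1u\Big).\qedhere
\]
\end{proof}

The second lemma shows that the utility $h$, which is guaranteed to advertisers $1,\ldots,p$, is nearly guaranteed to every advertiser who can afford a sufficiently good slot.

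\begin{lemma}\label{lem:spread}
If $j\geq k$ and $\alpha_jc>2/p$, then
\[
U(\beta_j)\geq h\Big(1-\frac{2}{p\,\alpha_jc}\Big)-\frac4{p^2}.
\]
\end{lemma}
\begin{proof}
Let $i_1<\cdots<i_p$ be the slots of advertisers $1,\ldots,p$, listed in increasing order, and let $t=\lceil p/2\rceil$. The welfare of slots $i_1,\ldots,i_t$ is at least $t\alpha_{i_t}c$, so $\alpha_{i_t}c\leq2/p$. Hence $i_t>j$ and $\beta_{i_t}\leq c$. By \eqref{tail}, $g_{i_t}+\cdots+g_{i_p}\leq2/p$, so some $i\in\{i_t,\ldots,i_p\}$ has $g_i\leq4/p^2$.

Choose $l$ with $H_l(c)=h$. If $l\leq i$, then $L_i(w_i)\geq H_l(w_i)$, $w_i\geq c$ and $\alpha_l\geq\alpha_i$ give $L_i(c)\geq h$, and so $H_i(c)\geq h-4/p^2$. Whether or not $l\leq i$, the slot $a=\max\{i,l\}$ therefore satisfies $H_a(c)\geq h-4/p^2$ and $\alpha_ac\leq2/p$. The lemma follows from $U(\beta_j)\geq H_a(c)-\alpha_a(c-\beta_j)$ and $c-\beta_j\leq h/\alpha_j$.
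\end{proof}

\section{Pure POA of an Arbitrary Permutation}
The main term of our estimate is
\[
\lambda=\max_{\rho>0}\frac1{k\rho^{-r}+m\rho}=\frac1{r+1}\Big(\frac{r^r}{k\,m^r}\Big)^{1/(r+1)},
\]
where the maximum is attained at $\rho=(kr/m)^{1/(r+1)}$. Treating $\rho\leq1$ and $\rho>1$ separately, we see that
\begin{equation}\label{amgm}
k\rho^{-r}+t\rho\geq2\sqrt t\qquad(t\geq4,\ \rho>0).
\end{equation}
Hence $\lambda\leq1/(2\sqrt m)$ when $m\geq4$.

\begin{theorem}\label{thm:main}
For every $n$ and every permutation $\pi$ other than the identity,
\[
\max\Big\{\frac1{24p},\ \lambda-\frac2m-3\sqrt{\frac\lambda m}\Big\}\leq POA_n(\pi)-1\leq\lambda+\frac{2\ln p+8}{p}.
\]
If $\pi(1)\neq1$, the lower bound improves to $\max\{\frac1{p+2},\lambda-\frac2m\}$. In that case, with an absolute implied constant,
\[
POA_n(\pi)=1+\frac1q\Big(\frac{q-1}{m}\Big)^{1-1/q}+O\Big(\frac{\ln p}{p}\Big).
\]
\end{theorem}
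\begin{proof}
For the upper bound we may assume $\alpha_k>0$, since otherwise $\Delta=0$.

First, we prove that
\begin{equation}\label{rest}
\Delta\leq G+\frac{3+2\ln(p/2)}{p}.
\end{equation}
In \eqref{envy}, $E_i=0$ for $i<k$, and the function $H_k$ occurs twice: as $H_k(v_k)$ in $E_q$ and as $-H_k(c)$ in $E_k$. Replace it by $H_{k+1}$ in both places and call the resulting terms $E_i'$. Then $\Delta-G=\sum_{i\geq k}E_i'$ and $E_k'=H_p(c)-H_{k+1}(c)\leq h$.

For $i>k$ we have $E_i'=H_j(w_i)-H_i(w_i)$ for some $j>k$, so $E_i'\leq g_i$. We claim that also $E_i'\leq2h-H_i(c)$. If $w_i\leq c$, this holds because $E_i'\leq h$ and $H_i(c)\leq h$. If $w_i>c$, adding $L_i(w_i)\geq H_k(w_i)$ to $L_k(c)\geq L_i(c)$ gives
\begin{equation}\label{pair}
(\alpha_k-\alpha_i)(w_i-c)\leq g_k\leq\alpha_k(c-\beta_{k+1}).
\end{equation}
Multiplying by $\alpha_{k+1}/\alpha_k\leq1$, we get $(\alpha_{k+1}-\alpha_i)(w_i-c)\leq H_{k+1}(c)\leq h$. Thus
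\[
E_i'=H_j(c)-H_i(c)+(\alpha_j-\alpha_i)(w_i-c)\leq2h-H_i(c),
\]
as claimed. It follows that $E_i'\leq\min\{L_i(c),2/p\}-H_i(c)\leq B_i(c,2/p)$ for $i>k$, and Lemma~\ref{lem:log} gives \eqref{rest}.

Second, we prove that $G\leq\lambda+\frac{11}{2p}$, which together with \eqref{rest} gives the upper bound. We may assume $G>3/p$. By \eqref{pair} with $i=q$ and by \eqref{tail}, we have $G\leq g_k\leq1$, so $p\geq4$. Put $\gamma=G-h\geq G-1/p>2/p$.

Let $k<j\leq q$. From $L_j(w_j)\geq L_q(w_j)$, $w_j\leq v_k$ and $\alpha_j\geq\alpha_q$ we obtain
\[
L_j(v_k)\geq L_q(v_k)\geq H_k(v_k)\geq\alpha_k\delta.
\]
On the other hand, $H_j(v_k)\leq h+\alpha_{k+1}\delta$. Hence $g_j\geq\gamma$, and we have seen that this also holds for $j=k$. These large gaps force the click-through rates to decay:
\[
\frac{\alpha_{j+1}}{\alpha_j}=\frac{H_{j+1}(c)}{L_j(c)}\leq\frac h{g_j}\leq\rho:=\frac h\gamma\qquad(k\leq j<q).
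\]
Moreover $\alpha_qc\geq\alpha_q\beta_q\geq g_q\geq\gamma$. It follows that $\rho>0$ and $\alpha_k\beta_{k+1}\geq\alpha_k\beta_q\geq\gamma\rho^{-r}$.

Advertiser $m$ is above slot $q$, so $v_t\geq\beta_q$ for all $t\leq m$. For these $t$, Lemma~\ref{lem:spread} with $j=q$ gives $U(v_t)\geq\rho(\gamma-2/p)-4/p^2$. Substituting both estimates in \eqref{welfare}, we obtain
\[
\Big(G-\frac3p\Big)(k\rho^{-r}+t\rho)\leq1+\frac{4t}{p^2}\qquad(t\leq m).
\]
If $m\leq p^2$, we take $t=m$ and use $\lambda\leq1/(2\sqrt m)$ to get $G-3/p\leq\lambda+2/p$. If $m>p^2$, we take $t=p^2$ and use \eqref{amgm} to get $G-3/p\leq5/(2p)$. This completes the proof of the upper bound.

Third, we construct an equilibrium whose relative loss is close to $\lambda$. Now let $\rho=(kr/m)^{1/(r+1)}$ and $M=\rho^{-r}$, so that $kM+m\rho=1/\lambda$ and $\rho\leq1/(m\lambda)$. If $\rho>1/2$, then $\lambda<2/m$ and there is nothing to prove. Otherwise, let $\tau=0$ if $k=1$ and $\tau=M^{-1/2}$ if $k\geq2$. Put $\delta=1/((1+\tau)M)$ and
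\[
v_t=\begin{cases}1+\tau&t<k,\\1+\delta&t=k,\\1&k<t\leq m,\\0&t>m,\end{cases}
\qquad
\alpha_j=\begin{cases}(1+\tau)M&j<k,\\\rho^{\,j-q}&k\leq j\leq q,\\\rho&j>q.\end{cases}
\]
The bids are $\beta_j=1$ for $j\leq k$, $\beta_j=1-1/\alpha_{j-1}$ for $k<j\leq q$, and $\beta_j=0$ for $j>q$. They are conservative by the definition of $m$. We have $L_j(1)=1$ for $k\leq j\leq q$ and $L_j(1)=\rho$ for $j>q$. Also $H_j(1)=0$ for $j\leq k$ and $H_j(1)=\rho$ for $j>k$. We check \eqref{nash} for each advertiser.
\begin{itemize}
\item For advertisers of value 1 it follows from these formulas. Advertisers of value 0 pay nothing and cannot gain.
\item Advertiser $k$ has utility $1+\delta$. It would get at most $1$ in a slot $j\leq k$, at most $\rho+\rho M\delta\leq1$ in a slot $k<j<q$, and $\rho(1+\delta)$ in a slot $j>q$.
\item An advertiser $t<k$ gets $(1+\tau)M\tau=1+M\tau$ in every slot $j<k$, and at most $1+M\tau$ in every other slot.
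\end{itemize}
Exchanging the occupants of slots $k$ and $q$ shows that $\Delta\geq(M-1)\delta\geq(1-\rho)/(1+\tau)$. Since $\delta\leq\rho$,
\[
W\leq(k-1)(1+\tau)^2M+\frac M{1-\rho}+\delta+(m-q)\rho\leq\frac{(1+\tau)^2}{(1-\rho)\lambda}.
\]
Hence $\Delta/W\geq(1-2\rho-3\tau)\lambda$. Here $\rho\lambda\leq1/m$ and $\tau\lambda\leq\sqrt\rho\,\lambda\leq\sqrt{\lambda/m}$, and $\tau=0$ when $k=1$. This proves the lower bounds that involve $\lambda$.

Finally, we extend the two-slot example of \cite{pt}. Take $v_t=2$ for $t<k$, $v_k=4/3$, $v_t=1$ for $k<t\leq p$, and $v_t=0$ for $t>p$. Take $\alpha_j=4$ for $j<k$, $\alpha_k=2$, and $\alpha_j=1$ for $j>k$. The occupants of the first $k$ slots bid 1, and the others bid 0. An advertiser $t<k$ has utility 4 and advertiser $p$ has utility 2, and neither can gain by moving. An advertiser of value $x$ below slot $k$ has utility $x\geq\max\{0,\alpha_1(x-1)\}$, so it cannot gain either. This equilibrium has $\Delta\geq1/3$ and $W\leq8p$. When $k=1$, it remains an equilibrium with $v_1=2$, and then $\Delta\geq1$ and $W=p+2$.
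\end{proof}

\begin{corollary}\label{cor:winner}
For permutations other than the identity, the following hold uniformly in $n$.
\begin{enumerate}
\item[(i)] $POA_n(\pi)\to1$ if and only if $p\to\infty$.
\item[(ii)] $POA_n(\pi)-1$ is $\Omega(\lambda+1/p)$ and $O(\lambda+(\ln p)/p)$. It equals $(1+o(1))\lambda$ if $\lambda p/\ln p\to\infty$.
\item[(iii)] For $2\leq p\leq n$, $\displaystyle\max_{\pi(1)=p}POA_n(\pi)=1+\frac1{2\sqrt p}+O\Big(\frac{\ln p}p\Big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) and the upper bound in (iii) follow from $\lambda\leq1/(2\sqrt p)$ for $p\geq4$. For the lower bound in (iii), a permutation that starts with $(p,1)$ has $\lambda=1/(2\sqrt p)$. For (ii), the lower bound of Theorem~\ref{thm:main} is at least $\lambda/2$ if $\lambda\geq64/m$, and otherwise $\lambda=O(1/p)$. If $\lambda p/\ln p\to\infty$, then also $\lambda m\to\infty$, so all the error terms are $o(\lambda)$.
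\end{proof}

For instance, let the worst advertiser win the top slot. If the best advertiser is second, third or fourth, then $POA_n(\pi)-1$ has order $n^{-1/2}$, $n^{-2/3}$ or $n^{-3/4}$ respectively. The positions of the other advertisers do not even affect the leading constant.

\section{Pure POA when $\pi(2)$ is Large}
For bounded $p$, the error term of Theorem~\ref{thm:main} does not vanish. The next theorem gives the exact limit for most permutations with a given first entry.

\begin{theorem}\label{thm:second}
If $\pi(1)=p\geq2$ and $\pi(2)=s>p$, then, with an absolute implied constant,
\[
\frac1{p+2}\leq POA_n(\pi)-1\leq\frac1{p+2}+O\Big(\frac{\ln s}{\sqrt s}\Big).
\]
\end{theorem}
\begin{proof}
The lower bound is part of Theorem~\ref{thm:main}. Put $\xi=1/\sqrt s$ and let $i\geq3$. We have $0\leq L_i(v_s)\leq\alpha_3v_s$, and $L_i(v_s)\leq L_2(v_s)$ by \eqref{nash}. Multiplying these bounds and using \eqref{welfare} gives $L_i(v_s)^2\leq\alpha_2v_s\,H_3(v_s)\leq1/s$. Since also $L_i(w_i)\geq H_2(w_i)\geq\alpha_2(w_i-v_s)$,
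\begin{equation}\label{flat}
(\alpha_2-\alpha_i)(w_i-v_s)\leq L_i(v_s)\leq\xi\qquad(i\geq3).
\end{equation}

First, we bound $\Delta-G$. Slots $2,\ldots,n$ and their occupants form an equilibrium of a smaller auction, which is won by its $(s-1)$-th best advertiser. By Corollary~\ref{cor:winner}(iii), sorting these advertisers increases the welfare by $O(\xi)$. Moving advertiser $p$ from the top to its correct position then increases the welfare by
\[
\sum_{t<p}(\alpha_1-\alpha_{t+1})(v_t-v_{t+1})=G+\sum_{t<p}(\alpha_2-\alpha_{t+1})(v_t-v_{t+1}).
\]
For each $t<p$, one of the advertisers $1,\ldots,t$ occupies a slot $i\geq t+2$ under $\pi$. By \eqref{flat} and $v_s\leq c$, this gives $(\alpha_2-\alpha_{t+1})(v_t-c)\leq\xi$. The last sum is therefore at most $\int_0^\delta\min\{\alpha_2,\xi/y\}\,dy$. As $\alpha_2\delta\leq H_1(v_1)\leq1$, the integral is at most $\xi(1+\ln\frac1\xi)$. Thus $\Delta\leq G+O(\xi\ln s)$.

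Second, we bound $G$. Put $G^*=(\alpha_1-\alpha_q)\delta\geq G$. From $\alpha_qv_1\geq L_q(v_1)\geq H_1(v_1)\geq\alpha_1\delta$ and $v_1=c+\delta$ we get
\begin{equation}\label{two}
G^*\leq L_q(c),\qquad 4G^*\leq\frac{4\alpha_1c\,\delta}{v_1}\leq\alpha_1v_1\leq\alpha_1c+\alpha_qv_1.
\end{equation}
By \eqref{flat}, $L_q(c)=L_q(v_s)+\alpha_q(c-v_s)\leq\xi+H_2(c)\leq\xi+h$. So each of the advertisers $2,\ldots,p-1$ contributes at least $h\geq G^*-\xi$ to the welfare, while advertisers $1$ and $p$ together contribute at least $4G^*$. Hence $1\geq(p+2)G^*-(p-2)\xi$, and $G\leq\frac1{p+2}+\xi$.
\end{proof}

\begin{corollary}
For fixed $0<\epsilon\leq1/3$, the number of permutations with $POA_n(\pi)\geq1+\epsilon$ is
\[
(\lfloor1/\epsilon\rfloor-3)\,(n-1)!+O_\epsilon\big((n-2)!\big).
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, every permutation with $2\leq\pi(1)\leq\lfloor1/\epsilon\rfloor-2$ is counted. Consider any other counted permutation. By Corollary~\ref{cor:winner}(i), its parameter $p$ is bounded in terms of $\epsilon$. If $\pi(1)=1$, then $\pi(2)\leq p$. Otherwise $1/(p+2)<\epsilon$, and Theorem~\ref{thm:second} bounds $\pi(2)$ in terms of $\epsilon$. In both cases there are $O_\epsilon(1)$ choices for the first two entries.
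\end{proof}

\section{Pure POA for Almost All Permutations}
For a typical permutation, the loss comes from the logarithmic term of Theorem~\ref{thm:main}. We now find its constant.

\begin{theorem}\label{thm:typical}
As $n\to\infty$, all but $o(n!)$ permutations of length $n$ satisfy
\[
POA_n(\pi)=1+(1+o(1))\frac{\ln n}{n}.
\]
The same holds for the reversal $(n,n-1,\ldots,1)$.
\end{theorem}
\begin{proof}
Put $\omega=(\ln n)^{1/4}$, $s=\lceil\omega^2\rceil$ and $K=\lfloor n/\ln^2n\rfloor$. We prove the estimate uniformly for the permutations with
\begin{equation}\label{typ}
\pi(1),\pi^{-1}(1)\geq\frac n\omega,\qquad\max_{i\leq s}\pi(i)\geq n-\frac n\omega,\qquad\sum_{j\leq K,\ \pi(j)\leq K}\frac1j\leq1.
\end{equation}
The reversal satisfies these conditions. A uniformly random permutation violates them with probabilities at most $2/\omega$, $(1-1/\omega)^s$ and $K(1+\ln K)/n$ respectively, the last by Markov's inequality. All three probabilities tend to 0. For large $n$, \eqref{typ} gives $k=1$ and $p,q\geq n/\omega$.

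First, we prove the upper bound. We may assume $\Delta\geq(\ln n)/n=\omega^4/n$. Then $\alpha_1c\geq\omega^4/n$ by \eqref{envy} and \eqref{tail}. Write $Y_i=L_i(v_1)$ and $Y_{n+1}=0$. The inequality $L_i(w_i)\geq L_{i+1}(w_i)$, or $L_n(w_n)\geq0$ when $i=n$, reads
\begin{equation}\label{mono}
Y_i-Y_{i+1}\geq(\alpha_i-\alpha_{i+1})(v_1-w_i)\geq0.
\end{equation}

We claim that $U(v_1)\leq(1+o(1))/n$. By \eqref{tail}, some slot $j$ with $q/2\leq j\leq q$ has $g_j\leq4/q^2$. It satisfies $\alpha_jc\leq\alpha_j\beta_j+h\leq3\omega/n$, so $\alpha_j/\alpha_1\leq3/\omega^3$. Using $\alpha_1\delta\leq U(v_1)$, we get
\[
U(v_1)\leq Y_q\leq Y_j=H_j(c)+\alpha_j\delta+g_j\leq h+\frac3{\omega^3}U(v_1)+\frac4{q^2}.
\]
Hence $U(v_1)\leq(1+o(1))h+o(1/n)=O(\omega/n)$. Next, \eqref{envy} and \eqref{tail} give $\Delta\leq sU(v_1)+\alpha_sc$. It follows that $\alpha_sc\geq(\omega^4-O(\omega^3))/n$, and so $p\,\alpha_sc\to\infty$. By Lemma~\ref{lem:spread}, $h\leq(1+o(1))U(\beta_s)+o(1/n)$. Finally, \eqref{typ} gives $\beta_s\leq v_t$ for some $t\geq n-n/\omega$, so $U(\beta_s)\leq(1+o(1))/n$ by \eqref{welfare}. This proves the claim.

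Put $u=\max\{U(v_1),1/n\}$ and $u'=(1+1/\omega)u$. Both are $(1+o(1))/n$. Write $B_i=B_i(v_1,u')$, and note that $H_i(v_1)\leq u$. There are three cases for a slot $i$.

\textbf{Case 1}: $Y_i\leq u'$. Then $E_i\leq g_i=B_i$.

\textbf{Case 2}: $Y_i>3u$. Then $E_i\leq u\leq\int_u^{3u}(u/z)\,dz\leq B_i$.

\textbf{Case 3}: $u'<Y_i\leq3u$. Then $\alpha_{i+1}/\alpha_i=H_{i+1}(v_1)/Y_i\leq u/u'$, where $H_{n+1}=0$. So $\alpha_i\leq(1+\omega)(\alpha_i-\alpha_{i+1})$, and by \eqref{envy} and \eqref{mono},
\[
E_i\leq u-H_i(v_1)+\alpha_i(v_1-w_i)\leq B_i+(1+\omega)(Y_i-Y_{i+1}).
\]

Since $Y_i$ is nonincreasing, the differences $Y_i-Y_{i+1}$ in Case 3 add up to at most $3u$. Combining the three cases with Lemma~\ref{lem:log}, we obtain
\[
\Delta\leq u'(1+\ln n)+3(1+\omega)u=(1+o(1))\frac{\ln n}n.
\]

Second, we prove the lower bound with a single auction in which every permutation is an equilibrium. Let $v_t=1$ for $t\leq K$ and $v_t=1-1/K$ for $t>K$. Let $\alpha_j=\max\{K/j,1\}$ and $\beta_j=1-1/\alpha_j$. All bids are at most $1-1/K$, so they are conservative. For $x\leq1$, $H_j(x)=1-\alpha_j(1-x)$ is nondecreasing in $j$, so nobody gains by moving up. Moreover, $g_j=1/j$ for $j<K$ and $g_j=0$ for $j\geq K$. Thus $L_j(1)=1+g_j$, while $L_j(1-1/K)$ equals $1$ for $j<K$ and $1-1/K$ for $j\geq K$. Both sequences are nonincreasing, so nobody gains by moving down. We have $W\leq n+K\ln K=(1+o(1))n$, and by \eqref{typ},
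\[
\Delta=\sum_j(\alpha_j-1)(v_j-w_j)=\sum_{j\leq K,\ \pi(j)>K}\Big(\frac1j-\frac1K\Big)\geq\ln K-2.
\]
Since $\ln K=(1-o(1))\ln n$, the proof is complete.
\end{proof}

\emph{Remark 1}: No formula in $k,p,q,m$ alone has a uniform error $o((\ln p)/p)$. Indeed, the transposition $(n,2,3,\ldots,n-1,1)$ has the same four parameters as the reversal, and its pure POA is exactly $1+\frac1{n+2}$. The lower bound is in Theorem~\ref{thm:main}. For the upper bound, note that \eqref{two} uses only $k=1$, and that here $\Delta=G^*$. So slots $1$ and $n$ together contribute at least $4\Delta$ to the welfare, and every other slot contributes at least $\alpha_nc\geq\Delta$.

\emph{Remark 2}: The lower bounds do not depend on ties between values. In all three constructions, $\alpha_1=\cdots=\alpha_{k-1}>\alpha_k>\cdots>\alpha_a=\cdots=\alpha_n>0$ for some $a$. Keep these rates, take a small $\eta>0$, and let $\beta_j=1$ for $j\leq k$ and $\beta_{j+1}=1-(\alpha_n/\alpha_j)^{1-\eta}$ for $j\geq k$. For an advertiser of value 1 in a slot $i\geq k$, each inequality in \eqref{nash} is either strict or holds for all values. We therefore get an equilibrium with distinct values by choosing $v_k,\ldots,v_n$ slightly above 1 and $v_1,\ldots,v_{k-1}$ large. Since \eqref{nash} is linear in the values and bids, convex combinations with this equilibrium approximate our examples by instances with distinct values.

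\emph{Remark 3}: The bounds 1.618 and 1.282 \cite{pt,ckk} are derived from the weakly feasible condition $\alpha_j/\alpha_i+w_i/w_j\geq1$ for $i<j$, which reflects only upward deviations. Ding et al.\ \cite{dwql} argued that this condition loses a little for $n=4$. Our upper bounds also use downward deviations. The following example shows that the weakly feasible condition alone cannot even prove that the pure POA of a typical permutation tends to 1.\\
\textbf{Example}
Let $\alpha_j=v_j=2$ for $j\leq t$ and $\alpha_j=v_j=1$ for $j>t$. Both ratios in the condition are at least $1/2$, so every permutation is weakly feasible. The optimal welfare is $n+3t$, and $W=n+2t+X$ with $X=|\{j\leq t:\pi(j)\leq t\}|$. For the reversal with $n$ even and $t=n/2$, the ratio is $5/4$. For $t=\lfloor n/3\rfloor$, almost all permutations have $X=(1/9+o(1))n$, and their ratio is $9/8+o(1)$. By Theorem~\ref{thm:typical}, the true pure POA is $1+(1+o(1))(\ln n)/n$ in both cases.

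\begin{thebibliography}{9}

\bibitem{ckk}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier, R.~Paes Leme, and \'E.~Tardos.
Bounding the inefficiency of outcomes in generalized second price auctions.
\emph{Journal of Economic Theory}, 156:343--388, 2015. arXiv:1201.6429.

\bibitem{dwql}
W.~Ding, T.~Wu, T.~Qin, and T.-Y. Liu.
Pure price of anarchy for generalized second price auction.
arXiv:1305.5404, 2013.

\bibitem{eos}
B.~Edelman, M.~Ostrovsky, and M.~Schwarz.
Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords.
\emph{American Economic Review}, 97(1):242--259, 2007.

\bibitem{lp}
B.~Lucier and R.~Paes Leme.
Improved social welfare bounds for GSP at equilibrium.
arXiv:1011.3268, 2010.

\bibitem{pt}
R.~Paes Leme and \'E.~Tardos.
Pure and Bayes-Nash price of anarchy for generalized second price auction.
In \emph{Proceedings of the 51st IEEE Symposium on Foundations of Computer Science}, 2010.

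\bibitem{ss}
L.~S. Shapley and M.~Shubik.
The assignment game I: The core.
\emph{International Journal of Game Theory}, 1:111--130, 1971.

\bibitem{varian}
H.~R. Varian.
Position auctions.
\emph{International Journal of Industrial Organization}, 25(6):1163--1178, 2007.

\end{thebibliography}

\end{document}
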